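\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\newtheorem{assumption}{Assumption}
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{thm}{Theorem}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\begin{document}
\title{A Short Proof of Asymptotic Normality in a Strategic Network Formation Model with Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Ridder and Sheng that their two-step estimator, for a network formation game with a preference for friends in common, is asymptotically normal at rate $n$. We bound the distance between an individual's normalized link counts and their population values by a multiple of the Kolmogorov distance of her shocks. The Dvoretzky--Kiefer--Wolfowitz inequality then takes the place of entropy integrals and Orlicz norms. The proof covers both complements and substitutes, and it includes consistency. We state the theorem with the uniformity in $n$ and the centered variance that the original argument uses, and explain why they are needed. We also determine exactly when the Legendre representation of the optimal links is valid.

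\medskip
\noindent\textsc{Keywords}: network formation, two-step estimation, Bahadur representation, Kolmogorov distance, coupling
\end{abstract}

\section{Introduction}\label{sec:intro}

People who share an acquaintance are unusually likely to be linked, and in settings such as favor exchange the acquaintance may be the reason for the link \citep{JRT}. A model with this motive makes links dependent, so inference from one large network needs its own limit theory. \citet{Menzel} develops such a theory for sparse networks, while \citet{GaoLi} study finite-sample inference. When utility shocks are private and independent, links chosen by different individuals are conditionally independent. \citet{Leung} used this to construct a two-step estimator for utility that is separable in one's own links. \citet{CD} and \citet{Wu} carried the separable model to undirected links and to fixed effects.

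\citet{RS}, henceforth RS, removed separability. Their main asymptotic result, Theorem 4.2, says that the two-step estimator is asymptotically normal at rate $n$, even though each individual solves a quadratic problem with $2^{n-1}$ alternatives.\footnote{References to RS follow the version titled \emph{Two-Step Estimation of a Strategic Network Formation Model with Clustering}, where this theorem is headed ``Asymptotic Distribution.'' Numbers beginning with O refer to its online appendix.} Theirs is the only proof we know. It represents the optimal links through a random auxiliary variable obtained from a Legendre transform. It then expands that variable, bounds the largest of the $n$ remainders with entropy integrals and Orlicz norms, and runs a second empirical process argument for the moments. It draws on two earlier theorems and eleven lemmas of the online appendix.

In this paper, we replace that argument with one proposition and two short lemmas. The estimator sees the network only through the number of links that each individual sends to each type, so we expand these counts directly. Within a type the shocks are an ordinary i.i.d.\ sample. We show, realization by realization, that the error in the normalized counts is at most a constant times the Kolmogorov distance of these samples, plus $O(1/n)$. This one bound gives both the rate of convergence and uniform integrability. It turns an expansion in probability into an expansion in mean square, which can be summed over independent individuals. The proof of the theorem uses two outside results of substance: the Dvoretzky--Kiefer--Wolfowitz (DKW) inequality and the Lindeberg central limit theorem.

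Several ingredients have known origins. Completing the square is the Legendre idea, which RS credit to Terence Tao. The single-link optimality conditions and the summation of remainders by independence also appear in RS. Our expansion is of the kind introduced by \citet{Bahadur} for quantiles; \citet{Ghosh} gave a short proof in probability, and \citet{Duttweiler} studied the mean-square error. For consistency we use a perturbative coupling in the manner of \citet{Chatterjee}. Viewing a two-step estimator as a minimum distance estimator is familiar from \citet{PSD}.

We allow every interaction matrix that RS allow, whether definite, indefinite or singular. Our statement differs from their printed one in two respects, and in both we follow their proof. First, we write out regularity conditions that they use tacitly, chiefly a continuous density and smoothness and rank conditions that are uniform in $n$. Second, we center the influence function before computing its variance. Without the uniformity or the centering, the conclusion can fail.

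Section \ref{sec:model} recalls the model, and Section \ref{sec:choices} expands the link counts. Section \ref{sec:est} gives the theorem. Section \ref{sec:ext} treats the Legendre representation and the need for uniformity, and Section \ref{sec:concl} concludes. All proofs are in the Appendix, and none invokes a result of RS.

\section{Model}\label{sec:model}

There are $n$ individuals. Individual $j$ has a type $X_j\in\{x_1,\dots,x_T\}$, recorded by the unit vector $Z_j\in\R^T$. We write $G_{ij}=1$ if $i$ links to $j$, and $G_i=(G_{ij})_{j\ne i}$. The parameter $\theta$ lies in a compact set $\Theta\subset\R^d$ and has true value $\theta_0$.

\paragraph{Utility.}
Individual $i$ receives
\begin{equation}\label{eq:utility}
\frac1{n-1}\sum_{j\ne i}G_{ij}\Big(u_{ij}+\frac1{2(n-2)}\sum_{k\ne i,j}G_{ik}v_{i,jk}-\epsilon_{ij}\Big).
\end{equation}
The terms $u_{ij}$ and $v_{i,jk}=v_{i,kj}$ depend on $\theta$, the types and the links of others. The second is the gain from linking to both $j$ and $k$.

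\paragraph{Information.}
Types are public, while only $i$ sees $\epsilon_i=(\epsilon_{ij})_{j\ne i}$.

\begin{assumption}\label{ass:shocks}
The $\epsilon_{ij}$ are i.i.d.\ and independent of the types. Their cdf $F(\cdot;\theta)$ has a positive density $f(\cdot;\theta)$, bounded on $\R\times\Theta$, and $f(\cdot;\theta_0)$ is continuous.
\end{assumption}

RS do not list continuity in their Assumption 1. They use it, however: their variance evaluates $f$ at single points, and their Lemma O.F.7 expands $F$ with a quadratic remainder. We do not need their differentiability of $f$ in $\theta$.

\paragraph{Equilibrium.}
Individuals move simultaneously. In a symmetric equilibrium the probability of a link depends only on the two types.

\begin{assumption}\label{ass:eq}
The network comes from a symmetric Bayesian Nash equilibrium that is selected independently of the shocks.
\end{assumption}

We condition throughout on the types and the selected equilibrium. Let $p=(p_{st})\in[0,1]^{T^2}$ be a vector of beliefs about link probabilities. Define $U_i\in\R^T$ and the symmetric $T\times T$ matrix $V_i$ by
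\[
Z_j'V_iZ_k=\E v_{i,jk},\qquad Z_j'U_i=\E u_{ij}-\frac{Z_j'V_iZ_j}{2(n-2)},
\]
with expectations taken under $p$. Up to a positive factor, the expected utility of $g\in\{0,1\}^{n-1}$ is
\begin{equation}\label{eq:W}
W_i(g)=\frac1{n-2}\sum_{j\ne i}g_j(Z_j'U_i-\epsilon_{ij})+\frac12S_i(g)'V_iS_i(g),
\qquad S_i(g)=\frac1{n-2}\sum_{j\ne i}g_jZ_j .
\end{equation}
The vector $S_i(g)$ holds the normalized link counts by type. In the specification of RS, $U_i$ and $V_i$ are polynomials in $p$ of degree at most two with bounded coefficients. We use only that they depend on $i$ through her type, and that they are bounded and Lipschitz in $p$, uniformly in $n$ and $\theta$.

Almost surely the shocks are distinct and $W_i$ has a unique maximizer $G_i$. Let $P_{n,st}(\theta,p)$ be the probability that it contains the link $ij$, for $i$ of type $s$ and $j$ of type $t$, and let $P_n=(P_{n,st})$. The equilibrium link probabilities satisfy $p_n=P_n(\theta_0,p_n)$. Unless stated otherwise, all objects are evaluated at $(\theta_0,p_n)$.

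\section{Optimal Link Choices}\label{sec:choices}

We begin with what swapping or switching single links reveals about the optimum.

\begin{lem}[Cutoffs]\label{lem:cutoff}
Under Assumptions \ref{ass:shocks}--\ref{ass:eq}, there is a random vector $\hat c_i\in\R^T$ such that, almost surely,
\[
G_{ij}=1\{\epsilon_{ij}\le Z_j'\hat c_i\}\ \text{ for all }j\ne i,
\qquad \|\hat c_i-U_i-V_iS_i(G_i)\|\le C/n ,
\]
where $C$ is a constant.
\end{lem}
\begin{proof} Given in Appendix \ref{app:choices}. \end{proof}

For fixed cutoffs $c\in\R^T$, the normalized counts are $R_i(c)+e_i(c)$, with mean and sampling error
\[
R_i(c)=\frac1{n-2}\sum_{j\ne i}Z_jF(Z_j'c),\qquad
e_i(c)=\frac1{n-2}\sum_{j\ne i}Z_j\big(1\{\epsilon_{ij}\le Z_j'c\}-F(Z_j'c)\big).
\]
Thus $S_i(G_i)$ nearly solves $z=R_i(U_i+V_iz)$. This equation can have several solutions. RS single one out by means of the function\footnote{If $V_i=\Phi_i\Lambda_i\Phi_i'$ is the spectral decomposition, their auxiliary variable $\omega$ corresponds to $z=\frac{n-1}{n-2}\Phi_i\omega$, and their objective is $\frac{n-2}{n-1}\Pi_i$.}
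\begin{equation}\label{eq:Pi}
\Pi_i(z)=\frac1{n-2}\sum_{j\ne i}\max\{Z_j'(U_i+V_iz)-\epsilon_{ij},0\}-\frac12z'V_iz .
\end{equation}
It satisfies
\begin{equation}\label{eq:square}
\Pi_i(z)=\max_g\Big\{W_i(g)-\frac12(S_i(g)-z)'V_i(S_i(g)-z)\Big\},
\end{equation}
because the expression in braces is affine in $g$ and is maximized by the cutoffs $U_i+V_iz$.

Let $z_+$ and $z_-$ be the projections of $z$ on the positive and negative eigenspaces of $V_i$. As in RS, let $\Pi_i^*=\E\Pi_i$ and let $z_i^*$ solve $\max_{z_+}\min_{z_-}\Pi_i^*(z)$. The inner problem is strongly convex, so by the envelope theorem the gradient $V_i(R_i(U_i+V_iz)-z)$ vanishes at $z_i^*$. Adding an element of $\ker V_i$ to $z_i^*$ changes neither $\Pi_i^*$ nor the cutoffs, so we may take
\[
z_i^*=R_i(c_i^*),\qquad c_i^*=U_i+V_iz_i^* .
\]
The Jacobian of $R_i$ at $c_i^*$ is the diagonal matrix $D_i=\frac1{n-2}\sum_{j\ne i}f(Z_j'c_i^*)Z_jZ_j'$.

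\begin{assumption}\label{ass:aux}
For large $n$, each $\Pi_i^*$ is finite and has a maximin solution $z_i^*$. Moreover:
(i) For every $\delta>0$ there is $\xi>0$ such that, for large $n$, all $i$ and all $g\in\{0,1\}^{n-1}$,
\[
\|V_i(S_i(g)-z_i^*)_+\|\ge\delta\quad\Longrightarrow\quad
\Pi_i^*\big(S_i(g)_++(z_i^*)_-\big)\le\Pi_i^*(z_i^*)-\xi .
\]
(ii) For large $n$, $A_i=(I-D_iV_i)^{-1}$ exists and is bounded uniformly in $i$ and $n$.
\end{assumption}

This follows from Assumption O.F.1 of RS. Part (i) is the maximizing half of their saddle point condition. They impose it on a set containing the values of the auxiliary variable, and every $S_i(g)$ is such a value (Section \ref{sec:legendre}). Part (ii) is their eigenvalue condition, since their matrix $H^\omega_{ni}$ equals $\Phi_i'(V_iD_i-I)\Phi_i$.

\begin{prop}[Link counts]\label{prop:counts}
Let $\Delta_i=\sup_c\|e_i(c)\|+1/n$. Under Assumptions \ref{ass:shocks}--\ref{ass:aux}:

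(i) There is a constant $C$ such that, for large $n$ and all $i$, $\|S_i(G_i)-z_i^*\|\le C\Delta_i$ almost surely.

(ii) $S_i(G_i)=z_i^*+A_ie_i(c_i^*)+r_i$, where $\max_i\E\|r_i\|^2=o(1/n)$.
\end{prop}
\begin{proof} Given in Appendix \ref{app:choices}. \end{proof}

The matrix $A_i$ is a multiplier. A chance surplus $e$ of links shifts the cutoffs by $V_ie$, which produces a further surplus $D_iV_ie$, and so on. To first order, this feedback is the whole effect of nonseparability on the fluctuations of the counts.

\section{Estimation}\label{sec:est}

\paragraph{First step.}
Let $w_{n,st}$ be the fraction of ordered pairs with types $(s,t)$, and let $\hat p_{n,st}$ be the fraction of these pairs that are linked.

\paragraph{Second step.}
Let $q_n(X_i,X_j)\in\R^d$ be an instrument and $\hat q_n(X_i,X_j)$ its estimate.\footnote{The estimate is a function of the two types, as are the instruments that RS propose. Some such restriction is needed: adding $n^{-1/2}G_{ij}$ to a scalar instrument would bias the moment at order $n^{-1/2}$.} Let $Q_n$ be the $d\times T^2$ matrix with columns $w_{n,st}q_n(x_s,x_t)$, and define $\hat Q_n$ likewise. Grouping pairs by type turns the sample moment of RS into $\hat Q_n(\hat p_n-P_n(\theta,\hat p_n))$. As in RS, the estimator $\hat\theta_n\in\Theta$ is assumed to satisfy
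\begin{equation}\label{eq:estimator}
\hat Q_n\big(\hat p_n-P_n(\hat\theta_n,\hat p_n)\big)=o_p(1/n).
\end{equation}

\paragraph{Asymptotic analysis.}
The next conditions are Assumption 4 of RS in this notation.

\begin{assumption}\label{ass:id}
(i) For every $\delta>0$ there is $\xi>0$ such that, for large $n$, $\|\theta-\theta_0\|>\delta$ implies $\|Q_n(p_n-P_n(\theta,p_n))\|>\xi$.
(ii) $q_n$ is bounded and $\hat q_n-q_n=o_p(1)$.
(iii) $\liminf_n w_{n,st}>0$ for all $s,t$.
\end{assumption}

Identification is assumed at $p_n$, whereas the estimator uses $\hat p_n$. We must therefore compare the two at every $\theta$, including values where nothing like Assumption \ref{ass:aux} holds.\footnote{RS take this step in a footnote to the proof of their Theorem 4.1, where the triangle inequality is applied in the wrong direction.}

\begin{lem}[Small changes in beliefs]\label{lem:beliefs}
Under Assumptions \ref{ass:shocks}, \ref{ass:eq} and \ref{ass:id}(iii), there is a constant $C$ such that, for large $n$ and $\|p-\tilde p\|\le n^{-4/5}$,
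\[
\sup_{\theta\in\Theta}\|P_n(\theta,p)-P_n(\theta,\tilde p)\|\le Cn^{-1/10}.
\]
\end{lem}
\begin{proof} Given in Appendix \ref{app:est}. \end{proof}

Write $\nabla_\theta P_n$ and $\nabla_pP_n$ for the Jacobians at $(\theta_0,p_n)$, and set
\[
J_n=Q_n\nabla_\theta P_n,\qquad B_n=Q_n(I-\nabla_pP_n).
\]
For $i$ of type $s$, let $\tilde Q_i$ be the $d\times T$ matrix whose $t$th column is column $(s,t)$ of $B_n$ divided by $w_{n,st}$. Then $\tilde Q_iZ_j$ is the augmented instrument of RS. With $g^*_{ij}=1\{\epsilon_{ij}\le Z_j'c_i^*\}$, define
\begin{equation}\label{eq:phi}
\phi_{ij}=\tilde Q_iA_iZ_j\,(g^*_{ij}-\E g^*_{ij}),\qquad
\Sigma_n=\frac1{n(n-1)}\sum_i\sum_{j\ne i}\E[\phi_{ij}\phi_{ij}'].
\end{equation}

\begin{assumption}\label{ass:smooth}
(i) For large $n$, the Jacobians exist and are bounded, and
\[
P_n(\theta,p)-p_n=\nabla_\theta P_n\,(\theta-\theta_0)+\nabla_pP_n\,(p-p_n)+o(\rho)
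\]
as $n\to\infty$ and $\rho=\|\theta-\theta_0\|+\|p-p_n\|\to0$.
(ii) For large $n$, $J_n^{-1}$ and $\Sigma_n^{-1}$ exist and are bounded.
\end{assumption}

This is Assumption 5 of RS, with the invertibility of $\Sigma_n$ that their conclusion presupposes, read uniformly in $n$. Their proof reads it the same way. It opens with the expansion in (i), uses the bound on $J_n^{-1}$ to obtain the rate, and uses the bound on $\Sigma_n^{-1}$ to discard remainders. Section \ref{sec:uniform} shows that none of the three can be weakened to its counterpart for each fixed $n$.

\begin{thm}[Ridder and Sheng]\label{thm:main}
Under Assumptions \ref{ass:shocks}--\ref{ass:smooth}, $\hat p_n-p_n$ and $\hat\theta_n-\theta_0$ are $O_p(1/n)$, and
\[
\sqrt{n(n-1)}\;\Sigma_n^{-1/2}J_n(\hat\theta_n-\theta_0)\overset{d}{\longrightarrow}N(0,I_d).
\]
\end{thm}
\begin{proof} Given in Appendix \ref{app:est}. \end{proof}

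No bound of order $1/n$ on the bias $\E r_i$ is needed. The moment uses the exact probabilities $P_n$, so only the centered remainders $r_i-\E r_i$ enter, and these are independent across individuals.

\begin{rem}\label{rem:variance}
In our notation the influence function of RS is
\[
\phi^{\mathrm{RS}}_{ij}=\tilde Q_iZ_j(g^*_{ij}-\E g^*_{ij})
+\tilde Q_iD_i(I-V_iD_i)^{-1}V_i\Big(g^*_{ij}Z_j-\frac{n-2}{n-1}z_i^*\Big).
\]
Since $I+D_i(I-V_iD_i)^{-1}V_i=A_i$, we have $\phi^{\mathrm{RS}}_{ij}=\phi_{ij}+\mu_{ij}$ with $\mu_{ij}=\E\phi^{\mathrm{RS}}_{ij}$. Since $z_i^*=R_i(c_i^*)$, we have $\sum_{j\ne i}\mu_{ij}=0$. Hence $\Sigma_n$ is the variance of the normalized sum of the $\phi^{\mathrm{RS}}_{ij}$, which is the matrix used in the central limit step of their Lemma O.F.10. Their theorem displays the average of the uncentered moments $\E[\phi^{\mathrm{RS}}_{ij}\phi^{\mathrm{RS}\prime}_{ij}]$, which exceeds $\Sigma_n$ by the average of $\mu_{ij}\mu_{ij}'$. The excess is zero if $T=1$ or all $V_i=0$, but need not vanish otherwise. Those moments should be read as variances.
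\end{rem}

\section{Extensions}\label{sec:ext}

\subsection{The Legendre Representation}\label{sec:legendre}

Theorem 3.1 of RS asserts that $\max_{z_+}\min_{z_-}\Pi_i(z)$ almost surely has a unique solution $z$, up to $\ker V_i$, and that
\begin{equation}\label{eq:legendre}
G_{ij}=1\{\epsilon_{ij}\le Z_j'(U_i+V_iz)\}\quad\text{for all }j\ne i .
\end{equation}
Our proof does not use this representation. Identity \eqref{eq:square} does, however, show quickly when it holds. Extend $W_i$ and $S_i$ to the cube $[0,1]^{n-1}$ by \eqref{eq:W}.

\begin{prop}\label{prop:legendre}
Let Assumptions \ref{ass:shocks}--\ref{ass:eq} hold, and let every type occur among $j\ne i$.

(i) Up to $\ker V_i$, the maximin solutions for $\Pi_i$ are the vectors $S_i(g)$ where $g$ maximizes $W_i$ over the cube.

(ii) If every diagonal entry of $V_i$ is nonnegative, then almost surely $S_i(G_i)$ is the only solution up to $\ker V_i$, and \eqref{eq:legendre} holds.

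(iii) If some diagonal entry is negative, then \eqref{eq:legendre} fails with positive probability.
\end{prop}
\begin{proof} Given in Appendix \ref{app:ext}. \end{proof}

The representation is thus valid for complements, whatever the signs of the eigenvalues, and fails when links to the same type are substitutes. The gap in RS is in Lemma O.F.2, which rules out ties at a fixed value of the auxiliary variable and applies this at the random optimum. Theorem \ref{thm:main} covers both cases, because $P_n$ is defined by the true optimum and Lemma \ref{lem:cutoff} allows an error of order $1/n$.

Part (i) also shows that each $S_i(g)$ with $g\in\{0,1\}^{n-1}$ is a value of the auxiliary variable: take $\epsilon_{ij}$ very negative where $g_j=1$ and very positive elsewhere.

\subsection{Uniformity in the Network Size}\label{sec:uniform}

In the general utility \eqref{eq:utility}, take $T=1$, $v_{i,jk}=0$, standard logistic shocks, $q_n=\hat q_n=1$, $\Theta=[-1,1]$, $\theta_0=0$ and $p_n=1/2$. Consider
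\[
u_{ij}=\theta+n^{-2}\sin(n^2\theta),\qquad
u_{ij}=\theta^3+\theta/n,\qquad
u_{ij}=\theta+(4-n^{-3})\big(G_{ji}-\tfrac12\big).
\]
In each case Assumptions \ref{ass:shocks}--\ref{ass:id} hold, and for every $n$ the function $P_n$ is smooth and $J_n,\Sigma_n\ne0$. The links are fair coin flips, so $h=\hat p_n-1/2$ is of order $1/n$. With probability tending to one, $\hat\theta_n$ equates $U_i(\theta,\hat p_n)$ to $F^{-1}(\hat p_n)=4h+\frac{16}3h^3+O(h^5)$.

In the first case $J_n=1/2$, $\Sigma_n=1/4$ and $\hat\theta_n=4h+o_p(1/n)$, so the statistic in Theorem \ref{thm:main} tends to $N(0,4)$. In the second, $J_n=1/(4n)$ and the statistic tends to zero. In the third, $\Sigma_n^{-1/2}=8n^3$ and $\hat\theta_n$ is of order $n^{-3}$, so the statistic diverges.

\section{Conclusion}\label{sec:concl}

The limit theory of the two-step estimator rests on one fact about a single individual: her link counts are controlled by the Kolmogorov distance of her shocks. This gives a linear expansion in mean square, in which the preference for friends in common appears as the multiplier $(I-D_iV_i)^{-1}$. The argument relies on a finite type space, as does the theorem of RS, and we have not considered continuous characteristics.

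\appendix
\section{Appendix}

\paragraph{Notation.}
The norm $\|\cdot\|$ is Euclidean for vectors and the operator norm for matrices. The constant $C$ may change from line to line. Neither it nor the constant in a bound $O(\cdot)$ depends on $n$, $i$, $\theta$ or the shocks. Asymptotic arguments take $n$ large. When one individual is considered, we drop the index $i$ and write $S=S(G)$. The $t$th components of $R(c)$ and $e(c)$ depend only on $c_t$ and are written $R_t(c_t)$ and $e_t(c_t)$. Note that $S(g)$, $z^*$, $c^*$ and $\Delta$ are bounded.

\subsection{Proofs in Section \ref{sec:choices}}\label{app:choices}

\begin{proof}[Proof of Lemma \ref{lem:cutoff}]
Within a type, every accepted shock is below every rejected one. Otherwise a swap would raise $W$ and leave $S$ unchanged. Let $c=U+VS$. For $j$ of type $t$, adding or deleting link $j$ changes $(n-2)W$ by
\begin{equation}\label{eq:flip}
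\pm(c_t-\epsilon_j)+\frac{V_{tt}}{2(n-2)},
\end{equation}
with the plus sign for adding. This is negative at the unique optimum. With $b=|V_{tt}|/(n-2)$, the rejected shocks of type $t$ therefore exceed $c_t-b$, and the accepted ones are below $c_t+b$. Let $\hat c_t$ be the maximum of $c_t-b$ and the accepted shocks of type $t$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:counts}]
Let $y=S-z^*$.

\textbf{Step 1: $Vy$ is small when $\Delta$ is small.}
The choice $g^*$ with cutoffs $c^*$ attains the maximum in \eqref{eq:square} at $z^*$, and $S(g^*)=z^*+e(c^*)$. Applying \eqref{eq:square} also at $z=S_++z^*_-$, we get
\[
\Pi(z^*)+\tfrac12e(c^*)'Ve(c^*)=W(g^*)\le W(G)\le\Pi(z)+\tfrac12y_-'Vy_- .
\]
By \eqref{eq:Pi},
\[
(\Pi-\Pi^*)(z)-(\Pi-\Pi^*)(z^*)=\sum_t\int_{c_t^*}^{(U+Vz)_t}e_t(a)\,da=O(\Delta).
\]
Since $y_-'Vy_-\le0$, the two displays give
\begin{equation}\label{eq:gap}
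\Pi^*(z^*)-\Pi^*(z)+\tfrac12|y_-'Vy_-|\le C\Delta .
\end{equation}
Fix $\delta>0$, take $\xi$ from Assumption \ref{ass:aux}(i), and suppose that the right side of \eqref{eq:gap} is below $\min\{\xi,\delta\}$. Then $\|Vy_+\|<\delta$. As $V(z-z^*)=Vy_+$, formula \eqref{eq:Pi} gives $|\Pi^*(z^*)-\Pi^*(z)|\le C\delta$. By \eqref{eq:gap} again, $\|Vy_-\|^2\le\|V\|\,|y_-'Vy_-|\le C\delta$. Hence $\|Vy\|\le\delta+C\sqrt\delta$.

\textbf{Step 2: proof of (i).}
Lemma \ref{lem:cutoff} gives $S=R(\hat c)+e(\hat c)$ and $\hat c-c^*=Vy+O(1/n)$. By the mean value theorem in each component, $R(\hat c)-R(c^*)=\bar D(\hat c-c^*)$, where $\bar D$ is defined like $D$ with $f$ evaluated between $c_t^*$ and $\hat c_t$. Thus $y=e(\hat c)+\bar DVy+O(1/n)$, that is,
\begin{equation}\label{eq:linear}
y=Ae(\hat c)+A(\bar D-D)Vy+O(1/n).
\end{equation}
The density is uniformly continuous on bounded sets. So Step 1 gives a constant $\xi_0>0$ such that, for large $n$, $\Delta\le\xi_0$ implies $\|A(\bar D-D)V\|\le1/2$. In that case \eqref{eq:linear} yields $\|y\|\le C\Delta$. If $\Delta>\xi_0$, the same bound holds because $y$ is bounded.

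\textbf{Step 3: proof of (ii).}
Take any sequence of individuals $i=i_n$. The DKW inequality \citep{DKW,Massart} says that the empirical cdf $F_N$ of $N$ independent draws from $F$ satisfies $\Pr(\sup|F_N-F|>a)\le2e^{-2Na^2}$ for all $a>0$. If $N$ others have type $t$, then $e_t=\frac N{n-2}(F_N-F)$. Integrating the tail gives $\E\Delta^4\le Cn^{-2}$. By (i), $r=y-Ae(c^*)$ satisfies $\|r\|\le C\Delta$, so $n\|r\|^2$ is uniformly integrable. It therefore suffices to show that $r=o_p(n^{-1/2})$.

By (i), $y$ and $\hat c-c^*$ are $O_p(n^{-1/2})$. Hence $\bar D-D=o_p(1)$, and \eqref{eq:linear} becomes
\[
r=A\big(e(\hat c)-e(c^*)\big)+o_p(n^{-1/2}).
\]
Fix $t$ and $M,\delta>0$. Divide the interval $|a-c_t^*|\le M/\sqrt n$ by a grid of mesh at most $\delta/\sqrt n$, with a number of points that does not depend on $n$. At a grid point $a$, the variable $e_t(a)-e_t(c_t^*)$ has mean zero and variance at most $C|a-c_t^*|/n\le CMn^{-3/2}$. It is therefore $o_p(n^{-1/2})$. Since $R_t+e_t$ is nondecreasing and $R_t$ is Lipschitz, any $a$ between adjacent grid points $a_1<a_2$ satisfies
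\[
e_t(a_1)-C\delta/\sqrt n\le e_t(a)\le e_t(a_2)+C\delta/\sqrt n .
\]
So the supremum of $\sqrt n\,|e_t(a)-e_t(c_t^*)|$ over the interval is at most $C\delta+o_p(1)$. Letting $\delta\to0$ and then $M\to\infty$ gives $e(\hat c)-e(c^*)=o_p(n^{-1/2})$.
\end{proof}

\subsection{Proofs in Section \ref{sec:est}}\label{app:est}

\begin{proof}[Proof of Lemma \ref{lem:beliefs}]
Fix $\theta$, an individual of type $s$, and a type $t$. Here $F=F(\cdot;\theta)$. We lower the shocks of type $t$ by enough to outweigh the change in beliefs, but by too little to change their joint law appreciably. Let $\eta=n^{-3/5}$. For $j$ of type $t$, set
\[
\zeta_j=F(\epsilon_j),\qquad \tilde\epsilon_j=F^{-1}\big(\zeta_j-\eta\zeta_j(1-\zeta_j)\big),
\]
and set $\tilde\epsilon_j=\epsilon_j$ otherwise. This preserves the order of the shocks within each type. The $\zeta_j$ are uniform, and $\epsilon_j-\tilde\epsilon_j\ge\eta\zeta_j(1-\zeta_j)/C$ because $f$ is bounded.

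Let $G$ be optimal for $(p,\epsilon)$ and $\tilde G$ for $(\tilde p,\tilde\epsilon)$. At every $g$, the second objective minus the first is $\frac1{n-2}\sum_j(\epsilon_j-\tilde\epsilon_j)g_j+O(n^{-4/5})$. Adding the two optimality inequalities gives
\[
\sum_{j\text{ of type }t}(\epsilon_j-\tilde\epsilon_j)(G_j-\tilde G_j)\le Cn^{1/5}.
\]
Both choices accept the lowest shocks of type $t$ first, so their sets of links to that type are nested. If $G$ has the larger set, every term in the sum is nonnegative. Each extra link with $\zeta_j(1-\zeta_j)\ge n^{-1/10}$ then contributes at least $n^{-7/10}/C$, so there are at most $Cn^{9/10}$ of them. The expected number of $j$ with $\zeta_j(1-\zeta_j)<n^{-1/10}$ is at most $4n^{9/10}$. Hence
\[
\E S_t(G)-\E S_t(\tilde G)\le Cn^{-1/10}.
\]

The density of each $F(\tilde\epsilon_j)$ on $(0,1)$ is within $2\eta$ of one. So the likelihood ratio $L$ of $\tilde\epsilon$ with respect to $\epsilon$ satisfies $\E(L-1)^2\le(1+4\eta^2)^n-1\le Cn^{-1/5}$. Using $\epsilon$ instead of $\tilde\epsilon$ in the definition of $\tilde G$ thus changes $\E S_t(\tilde G)$ by at most $C\,\E|L-1|\le Cn^{-1/10}$. At least $n/C$ others have type $t$, by Assumption \ref{ass:id}(iii). It follows that $P_{n,st}(\theta,p)-P_{n,st}(\theta,\tilde p)\le Cn^{-1/10}$. Now exchange $p$ and $\tilde p$.
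\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Write $N=n(n-1)$.

\textbf{Step 1: sums of links.}
For any bounded nonrandom matrices $M_i$ with $T$ columns,
\begin{equation}\label{eq:sum}
\frac1N\sum_i\sum_{j\ne i}M_iZ_j(G_{ij}-\E G_{ij})
=\frac1N\sum_i\sum_{j\ne i}M_iA_iZ_j(g^*_{ij}-\E g^*_{ij})+o_p(1/n).
\end{equation}
Indeed, by Proposition \ref{prop:counts}(ii) the two averages differ by $\frac{n-2}N\sum_iM_i(r_i-\E r_i)$. The $r_i$ are independent, so this has second moment at most $Cn^{-2}\sum_i\E\|r_i\|^2=o(n^{-2})$. The average on the right has $N$ independent, bounded and centered terms, so it is $O_p(1/n)$. By Assumption \ref{ass:id}(iii), each component of $\hat p_n-p_n$ has the form of the left side. Hence $\hat p_n-p_n=O_p(1/n)$. Taking $M_i=\tilde Q_i$ gives
\begin{equation}\label{eq:first}
B_n(\hat p_n-p_n)=\frac1N\sum_i\sum_{j\ne i}\phi_{ij}+o_p(1/n).
\end{equation}

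\textbf{Step 2: consistency.}
By Step 1 and Lemma \ref{lem:beliefs}, $P_n(\hat\theta_n,\hat p_n)-P_n(\hat\theta_n,p_n)=o_p(1)$. Also $\hat p_n-p_n$ and $\hat Q_n-Q_n$ are $o_p(1)$. So \eqref{eq:estimator} gives $Q_n(p_n-P_n(\hat\theta_n,p_n))=o_p(1)$, and Assumption \ref{ass:id}(i) gives $\hat\theta_n-\theta_0=o_p(1)$.

\textbf{Step 3: the limit.}
Substituting Assumption \ref{ass:smooth}(i) in \eqref{eq:estimator}, we obtain
\[
J_n(\hat\theta_n-\theta_0)=B_n(\hat p_n-p_n)+o_p\big(\|\hat\theta_n-\theta_0\|+1/n\big).
\]
As $J_n^{-1}$ is bounded, $\hat\theta_n-\theta_0=O_p(1/n)$. As $\Sigma_n^{-1}$ is bounded, \eqref{eq:first} then gives
\[
\sqrt N\,\Sigma_n^{-1/2}J_n(\hat\theta_n-\theta_0)=\sum_i\sum_{j\ne i}N^{-1/2}\Sigma_n^{-1/2}\phi_{ij}+o_p(1).
\]
The summands are independent and centered, their variances add up to $I_d$, and their norms are at most $C/n$. By the Lindeberg central limit theorem, the sum converges in distribution to $N(0,I_d)$.
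\end{proof}

\subsection{Proofs in Section \ref{sec:ext}}\label{app:ext}

\begin{proof}[Proof of Proposition \ref{prop:legendre}]
(i) Let $K(g,z)$ be the expression in braces in \eqref{eq:square}. It is affine in $g$, so the maximum may be taken over the cube. It is strongly convex in $z_-$, with unique minimizer $S(g)_-$. The minimax theorem \citep{Sion} allows the supremum and infimum of a continuous concave--convex function on a product of convex sets to be exchanged when one set is compact. For fixed $z_+$ it gives
\[
\min_{z_-}\Pi(z)=\max_{g\in[0,1]^{n-1}}\Big\{W(g)-\tfrac12(S(g)-z)_+'V(S(g)-z)_+\Big\}.
\]
Any maximizing $g$ and the minimizing $z_-$ form a saddle point of $K$, so $z_-=S(g)_-$. The right side is at most the maximum of $W$ on the cube. Equality holds exactly when $z_+=S(g)_+$ for some maximizer $g$ of $W$.

(ii) Now $W$ is convex in each coordinate. For $g$ in the cube, let $Y$ have independent Bernoulli coordinates with means $g_j$. Jensen's inequality, one coordinate at a time, gives $W(g)\le\E W(Y)$.\footnote{This rounding argument is standard in binary optimization; see \citet{BH}.} If $g\ne G$, then $Y\ne G$ with positive probability, so $\E W(Y)<W(G)$. Thus $G$ is the only maximizer on the cube, and (i) gives $Vz=VS$. Since \eqref{eq:flip} is negative and $V_{tt}\ge0$, accepted shocks of type $t$ lie below $(U+VS)_t$ and rejected ones lie above it.

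(iii) Let $V_{tt}<0$ and let $j$ have type $t$. With positive probability,
\[
U_t+\frac{V_{tt}}{2(n-2)}<\epsilon_j<U_t
\]
and the other shocks are so large that $W$ strictly decreases in each other coordinate throughout the cube. Those coordinates are then zero at any optimum, and
\[
(n-2)W=g_j(U_t-\epsilon_j)+\frac{V_{tt}\,g_j^2}{2(n-2)} .
\]
Over $\{0,1\}$ the maximum is at $G_j=0$. Over $[0,1]$ it is at $g_j=(n-2)(U_t-\epsilon_j)/|V_{tt}|\in(0,1/2)$. By (i), $Z_j'(U+Vz)=U_t+V_{tt}g_j/(n-2)=\epsilon_j$. So the right side of \eqref{eq:legendre} equals one, whereas $G_j=0$.
\end{proof}

\end{document}
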